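\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{Protecting Inferences One Key Bit at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A value that is uniform on a finite set of reals is to be sent, without
error, to a receiver who shares $k$ secret bits with the source. Tsai,
Agarwal, Fragouli and Diggavi showed that the drop in an eavesdropper's mean
squared error can be limited to $2^{-k}$ times the variance of the value, and
also to $2^{-2k}$ times the squared diameter of the set. They used a separate
algorithm and analysis for each bound. We obtain both from one observation:
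a single key bit halves, at least, both the variance and the spread of the
eavesdropper's estimate, and leaves a ciphertext that is again uniform.
Repeating this step $k$ times proves the theorem with a single scheme, and
improves the second bound by a factor of four.
\end{abstract}

\section{Introduction}
When a sensor reports a number that drives a control action, what matters
about an eavesdropper is how well she can estimate that number. Tsai,
Agarwal, Fragouli and Diggavi~\cite{tsai} measure security in this way, by
her mean squared error. Their main theorem says that, for a uniformly
distributed value, her gain from listening can be made exponentially small
in the key length. This paper gives a short proof of that theorem.

A small example contains the whole idea. Let the value be uniform on
$\{0,1,2,3,14\}$. The first key bit decides whether to send the value itself
or its mirror image in the sorted list. On seeing $0,1,2,3,14$, the
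eavesdropper then estimates $7,2,2,2,7$, respectively. The five symbols are
still equally likely, so we are back at the original problem, with these
estimates in the role of the values. We sort the symbols by the new
estimates, and let the second key bit decide whether to mirror again.
Table~\ref{tab:example} shows how quickly the estimates draw together.

This note provides the following.\\
$\bullet$ For a uniform value, we derive both bounds of~\cite{tsai} from the
fact that $|a+b|\le\max(|a|,|b|)$ whenever $ab\le 0$.\\
$\bullet$ One scheme meets both bounds, and it is specified by $k$
permutations rather than $2^k$. Its constants are the best that deterministic
encoders can guarantee over all alphabets.\\
$\bullet$ For completeness, we also reprove the theorem of~\cite{tsai} on
sums and products of independent sources.

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:main} states
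the results. Sections~\ref{sec:single} and~\ref{sec:multi} prove them.

\subsection{Related Work}
Secrecy from a shared key goes back to Shannon~\cite{shannon}, as does the
composition of simple ciphers with independent keys. Yamamoto~\cite{yamamoto}
and Schieler and Cuff~\cite{schieler} studied the eavesdropper's distortion
for long blocks. For block length one, the only earlier proof of the two
bounds that we know is that of~\cite{tsai}. It first expresses the distortion
through sums over bins. For the first bound, it chooses $2^k$ permutations
greedily, expands the squared bin sums, and estimates the cross terms by
Chebyshev's sum inequality. For the second, it runs a local search over bins,
argues that the search stops, and bounds the value of a constrained
maximization. Those bins must still be split into one decodable mapping per
key value, an edge coloring step that is left implicit. Our induction runs
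over key bits instead of key values. It needs no bin formula, search or
coloring, and decodability is automatic.

The one-bit step is not new. It is the case $k=1$ of Algorithm~1
in~\cite{tsai}, and it is the antithetic pairing of Hammersley and
Morton~\cite{hammersley}. That this pairing at least halves the variance is
classical, and averaging over pairs, as we do below, is the textbook way to
prove inequalities of Chebyshev type~\cite{hardy}. Matching large entries
with small ones is also the standard way to control the spread of sums, as in
the differencing method of Karmarkar and Karp~\cite{karmarkar} and the
rearrangement algorithm of Puccetti and R\"uschendorf~\cite{puccetti}
(see also~\cite{haus}).

The closest construction is due to Agarwal et al., who developed mirroring
for dynamical systems~\cite{agarwal18,agarwal20}.
In~\cite[Sec.~III-B]{agarwal20} they compose $k$ reflections across
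hyperplanes, one for each key bit, and note that this is optimal for certain
Gaussian states. For finite alphabets they refer back to~\cite{tsai}. What we
add is to choose each reflection from the eavesdropper's \emph{current
estimates}, so that the one-bit case proves the whole theorem.

\begin{table}[!t]
\centering
\caption{The eavesdropper's estimate $u_i(t)$ on seeing the symbol $t$, after
$i$ key bits. The second bit swaps $0\leftrightarrow2$ and
$1\leftrightarrow14$.}
\label{tab:example}
\begin{tabular}{cccccccc}
\toprule
$t$ & $0$ & $1$ & $2$ & $3$ & $14$ & variance & spread\\
\midrule
$u_0(t)$ & $0$ & $1$ & $2$ & $3$ & $14$ & $26$ & $14$\\
$u_1(t)$ & $7$ & $2$ & $2$ & $2$ & $7$ & $6$ & $5$\\
$u_2(t)$ & $4.5$ & $4.5$ & $4.5$ & $2$ & $4.5$ & $1$ & $2.5$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup}\label{sec:setup}
We use the model of~\cite{tsai}. Source $i\in[n]:=\{1,\dots,n\}$ observes a
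random symbol $X_i$ from a finite alphabet, and shares with the receiver a
key $K_i$ of $k_i$ uniform bits. All symbols and keys are mutually
independent. The source sends $\tau_i=g_i(X_i,K_i)$ over a noiseless link,
where the encoder $g_i$ is a publicly known deterministic map. From
$\tau=(\tau_1,\dots,\tau_n)$ and the keys, the receiver must compute a real
value $Y=f(X_1,\dots,X_n)$ without error.

The eavesdropper, Eve, sees $\tau$ but not the keys. Her least mean squared
error in estimating $Y$ is $D_{max}=\var(Y)$ before she listens. Afterwards
her best estimate is $\E[Y|\tau]$, with error $D_{ach}=\E[\var(Y|\tau)]$. By
the law of total variance, her gain is the variance of her estimate:
\begin{equation}\label{eq:gain}
\Delta:=D_{max}-D_{ach}=\var\big(\E[Y|\tau]\big).
\end{equation}
A function of the source symbols is \emph{secure} if its conditional mean
given $\tau$ is constant. For $Y$, this means $\Delta=0$.

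\section{Main Results}\label{sec:main}
Theorems~\ref{thm:single} and~\ref{thm:multi} contain the theorems with the
same numbers in~\cite{tsai}. The first is our main subject.

\begin{thm}\label{thm:single}
Consider a single source with $k\ge0$ key bits. Let $Y=f(X)$ be uniform on a
set $\cY\subset\mathbb{R}$ of any finite size $m$, and let
$d=\max\cY-\min\cY$. Under Algorithm~\ref{alg:mirror}, the receiver recovers
$Y$ without error, and both of the following hold:
\begin{align}
\Delta&\le \frac{D_{max}}{2^{k}},\label{eq:first}\\
\Delta&\le \frac{d^2}{4\cdot 2^{2k}}.\label{eq:second}
\end{align}
\end{thm}

In~\cite{tsai}, the right side of~\eqref{eq:second} is $d^2/2^{2k}$, and the
two bounds come from different schemes. Algorithm~\ref{alg:mirror} is set up
by sorting $m$ numbers $k$ times. After that, encoding and decoding take at
most $k$ table lookups each.

\begin{thm}\label{thm:multi}
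Consider $n$ independent sources with independent keys. If
$f=\sum_{\ell=1}^{L}\prod_{i=1}^{n}f_i^{(\ell)}(X_i)$ and every
$f_i^{(\ell)}(X_i)$ is secure, then $f$ is secure. Conversely, suppose that
\begin{enumerate}
\item $f=\sum_{i=1}^n f_i(X_i)$, or
\item $f=\prod_{i=1}^n f_i(X_i)$, with $\E[f_i(X_i)]\neq0$ for all $i$.
\end{enumerate}
Then a scheme that delivers $f$ without error and keeps it secure does the
same for every $f_i(X_i)$.
\end{thm}

\begin{algorithm}[t]
\caption{Repeated mirroring}\label{alg:mirror}
\begin{algorithmic}[1]
\Statex \textbf{Design} (public, done once):
\State $u_0(t)\gets t$ for all $t\in\cY$.
\For{$i=1,\dots,k$}
\State List $\cY$ as $t_1,\dots,t_m$ in nondecreasing order of $u_{i-1}$,
breaking ties arbitrarily.
\State $\rho_i(t_j)\gets t_{m+1-j}$ for all $j\in[m]$.
\State $u_i(t)\gets\frac12\big(u_{i-1}(t)+u_{i-1}(\rho_i(t))\big)$ for all
$t\in\cY$.
\EndFor
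\Statex \textbf{Encoding} with key bits $B_1,\dots,B_k$:
\State $T_0\gets Y$.
\For{$i=1,\dots,k$}
\State $T_i\gets T_{i-1}$ if $B_i=0$, and $T_i\gets\rho_i(T_{i-1})$ if
$B_i=1$.
\EndFor
\State Send $\tau=T_k$.
\end{algorithmic}
\end{algorithm}

\section{Proofs for Single Source}\label{sec:single}
For $u:\cY\to\mathbb{R}$, both the spread and the variance under the uniform
distribution are determined by pairwise differences:
\begin{align*}
\spr(u)&=\max_{s,t\in\cY}|u(s)-u(t)|,\\
\var(u)&=\frac{1}{2m^2}\sum_{s,t\in\cY}\big(u(s)-u(t)\big)^2.
\end{align*}

\begin{lem}\label{lem:half}
In Algorithm~\ref{alg:mirror}, for every $i\in[k]$,
\[
\spr(u_i)\le\tfrac12\spr(u_{i-1}),\qquad
\var(u_i)\le\tfrac12\var(u_{i-1}).
\]
\end{lem}

\begin{proof}
For $s,t\in\cY$, let $a=u_{i-1}(s)-u_{i-1}(t)$ and
$b=u_{i-1}(\rho_i(s))-u_{i-1}(\rho_i(t))$. Since $\rho_i$ reverses the sorted
list, $ab\le0$. Hence
\[
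2\,|u_i(s)-u_i(t)|=|a+b|\le\max(|a|,|b|).
\]
Maximizing over $s,t$ gives the first claim. For the second, square both
sides, use $\max(a^2,b^2)\le a^2+b^2$, and sum over $s,t$. As $\rho_i$ is a
permutation, this gives $4\var(u_i)\le2\var(u_{i-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Each $\rho_i$ is its own inverse, so the receiver recovers $Y$ by performing
the encoding steps in reverse order.

We claim that $T_i$ is uniform on $\cY$ and that $\E[Y|T_i=t]=u_i(t)$. This
is true for $i=0$; assume it for $i-1$. The event $\{T_i=t\}$ is the disjoint
union of
\[
\{B_i=0,\ T_{i-1}=t\}\quad\text{and}\quad\{B_i=1,\ T_{i-1}=\rho_i(t)\}.
\]
Because $B_i$ is independent of $(Y,T_{i-1})$, each of these has probability
$1/(2m)$, and the conditional means of $Y$ on them are $u_{i-1}(t)$ and
$u_{i-1}(\rho_i(t))$. The claim follows.

By~\eqref{eq:gain}, therefore, $\Delta=\var(u_k)$. Since $\var(u_0)=D_{max}$
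and $\spr(u_0)=d$, Lemma~\ref{lem:half} gives
\[
\var(u_k)\le D_{max}/2^k,\qquad \spr(u_k)\le d/2^k.
\]
The first inequality is~\eqref{eq:first}. By the second, $u_k$ stays within
$d/2^{k+1}$ of a constant, which gives~\eqref{eq:second}.
\end{proof}

The proof of the main theorem is now complete. We add that, in the worst
case, it loses nothing.

\begin{thm}\label{thm:sharp}
Fix $k\ge0$. For deterministic zero-error encoders, neither the factor
$2^{-k}$ in~\eqref{eq:first} nor the factor $2^{-2k-2}$ in~\eqref{eq:second}
can be replaced by a smaller one that holds for all sources covered by
Theorem~\ref{thm:single}.
\end{thm}

\begin{proof}
Let $m\ge2$ and $0<\epsilon<1$. Let $X=Y$ be uniform on a set made of the
point $1$ and $m-1$ points of $[0,\epsilon]$, and take any zero-error
encoder. It is injective for each key value. Given $\tau$, the pair $(Y,K)$
is thus uniform on at most $2^k$ possibilities, so $W=\Pr(Y=1|\tau)$ is
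either $0$ or at least $2^{-k}$. Hence $W^2\ge2^{-k}W$, and since
$\E[W]=1/m$,
\begin{equation}\label{eq:lower}
\var(W)\ge\frac{1}{2^k m}-\frac1{m^2}.
\end{equation}
Also $|\E[Y|\tau]-W|\le\epsilon$, so
$\sqrt{\Delta}\ge\sqrt{\var(W)}-\epsilon$ for every encoder. As
$\epsilon\to0$, we have $d\to1$ and $D_{max}\to 1/m-1/m^2$. For $m=2^{k+1}$,
the right side of~\eqref{eq:lower} equals $2^{-2k-2}$. As $m\to\infty$, its
ratio to $1/m-1/m^2$ tends to $2^{-k}$.
\end{proof}

\section{Proofs for Multiple Sources}\label{sec:multi}
Sufficiency and recoverability are argued as in~\cite{tsai}. For the security
of the components, we compute $\Delta$ exactly.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The pairs $(X_i,\tau_i)$ are independent, so for any functions
$h_1,\dots,h_n$,
\begin{equation}\label{eq:factor}
\E\Big[\prod_{i=1}^n h_i(X_i)\,\Big|\,\tau\Big]
=\prod_{i=1}^n\E[h_i(X_i)|\tau_i].
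\end{equation}
In particular, $\E[h_i(X_i)|\tau]=\E[h_i(X_i)|\tau_i]$.

\textbf{Sufficient:} By~\eqref{eq:factor}, $\E[f|\tau]$ is a sum of products
of constants.

\textbf{Necessary:} The estimates $\E[f_i(X_i)|\tau_i]$ are independent.
Write $\mu_i=\E[f_i(X_i)]$ for their means and $\Delta_i$ for their
variances. Eve's estimate of $f$ is their sum in case~1) and their product in
case~2). By~\eqref{eq:gain}, respectively,
\[
\Delta=\sum_{i=1}^n\Delta_i
\quad\text{or}\quad
\Delta=\prod_{i=1}^n(\mu_i^2+\Delta_i)-\prod_{i=1}^n\mu_i^2 .
\]
In case~2) no $\mu_i$ vanishes, so in both cases $\Delta=0$ forces every
$\Delta_i=0$.

To recover $f_i(X_i)$, the receiver fixes, for each $j\ne i$, a symbol $x_j$
of positive probability. In case~2) it takes $f_j(x_j)\neq0$, which is
possible since $\mu_j\ne0$. It runs its decoder with $g_j(x_j,K_j)$ in place
of $\tau_j$ for all $j\neq i$, and then subtracts $\sum_{j\ne i}f_j(x_j)$ or
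divides by $\prod_{j\ne i}f_j(x_j)$.
\end{proof}

\section{Conclusions}
For a value uniform on a finite set of reals, the exponential benefit of the
key comes from one step applied repeatedly. Mirroring the symbols in the order
of Eve's estimates keeps them uniform, and at least halves the variance and
the spread of those estimates. This yields both bounds of Tsai, Agarwal,
Fragouli and Diggavi with one scheme, and with the best worst-case constants
available to deterministic encoders.

\end{document}
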